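# Sublinear-time likelihood updates and safe screening for the Fine-Gray model with sparse features and low-rank censoring weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact coordinate algorithms for the Fine-Gray model rescan all $n$ subjects whenever one coefficient changes. If the censoring weights depend on covariates, direct evaluation takes order $n^2$ operations. This article removes both costs, up to a prescribed error $\varepsilon$. We assume bounded features, linear predictors of size at most $R$, and nondecreasing cumulative censoring hazards that lie in an $r$-dimensional space of functions of time. Kaplan-Meier and Cox-model weights have $r=1$. After preprocessing, a deterministic algorithm changes the coefficient of a feature with $m_k$ nonzero values, and returns its score and the log pseudo-likelihood, in $O((m_k+1)\tau)$ operations. For fixed $r$, the factor $\tau$ is polynomial in $R+\log(n/\varepsilon)$. It is $n^{o(1)}$ whenever $R=n^{o(1)}$, $\varepsilon\le 1/(r+2)$ and $\log(r+2)\log(1/\varepsilon)=o(\log^2n)$. The output gives a screening rule that is safe for the exactly weighted Lasso and adaptive Lasso. Under the orthogonal vectors hypothesis, the threshold $\log^2 n$ is sharp in order for $\log^2n\le r\le n^{o(1)}$: far above it, computing one score or screening one feature to resolution $\varepsilon$ takes time $n^{2-o(1)}$.

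**KEYWORDS:** competing risks, coordinate descent, covariate-dependent censoring, fine-grained complexity, Fine-Gray model, safe feature screening

## 1 | INTRODUCTION

The proportional subdistribution hazards (PSH) model of Fine and Gray [1] is a standard regression model for competing risks. Wang et al [2] adapted safe feature elimination [3] to its Lasso and adaptive Lasso estimators. Their rule reduces the number of features, but its benefit fades as the sample grows. With 500 features, the reported speed-up falls from about 60 at $n=100$ to 1.4 at $n=2000$. They close by asking for methods that handle ultrahigh dimension and massive sample size together.

Two obstacles stand in the way. The first is that all risk sets are coupled. In logistic regression, changing the coefficient of a feature affects only the terms in which that feature is nonzero. In the Cox and PSH models, one subject can enter every term. Cumulative sums [4] and the forward-backward scan of Kawaguchi et al [5] reduce the work per coordinate to $O(n)$, and this work can be parallelized [6]. It remains of order $n$ even for a feature carried by a single patient. Other methods gain speed by working with a quadratic surrogate [7] or with grouped risk sets [8].

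The second obstacle is censoring. The scan needs weights that factor into a function of time and a function of the subject, as Kaplan-Meier weights do. These weights can bias the estimator when censoring depends on covariates. The covariate-adjusted weights of He et al [9] correct the bias, but they do not factor, and direct summation is quadratic in $n$. Imputing censoring times [10] avoids the weights, but it changes the objective at random and so does not certify that a feature is inactive in the weighted fit.

This article overcomes both obstacles for censoring models of low rank, and identifies the order of rank and precision at which this becomes impossible. Theorem 1 shows that, for bounded features and linear predictors, the likelihood and a score can be updated at a cost governed by the sparsity of the feature. Table 1 gives the main cases. To our knowledge, a sublinear update of this accuracy is new even for the ordinary Cox model. Theorem 2 turns the output into a safe rule. Theorem 3 is a conditional lower bound that matches the order of the threshold in Theorem 1.

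**TABLE 1** Operations needed to change the coefficient of a feature with $m_k\ge1$ nonzero values and obtain the new likelihood and score. The last column assumes bounded features, error $n^{-C}$ for a fixed $C>0$, linear predictors of size $O(\log n)$, and $n^{1+o(1)}$ preprocessing after the data are read.

| Censoring weights | Existing exact method | This article |
|---|---|---|
| Kaplan-Meier | $O(n)$, by scanning | $m_k(\log n)^{O(1)}$ |
| Cox model, any risk score | $O(n^2)$, by summation | $m_k(\log n)^{O(1)}$ |
| Monotone model of rank $n^{o(1)}$ | $O(n^2)$, by summation | $m_k\,n^{o(1)}$ |

Several ingredients are borrowed. Local polynomial expansions underlie the fast Laplace and Gauss transforms [11,12], and a one-off evaluation with $r=1$ is close to the former. We also use exponential sums for $1/x$ [13], segment trees [14] and truncated Taylor arithmetic [15]. The safe rule follows the duality-gap principle [16], applied to the entropy dual in [2,17]. Reductions from orthogonal vectors to kernel sums appear in [18,19]. The new steps are the use of monotonicity to handle growing rank, a way to update the nonlinear likelihood without visiting the event times, and a reduction that respects monotonicity.

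Section 2.1 describes the model. Sections 2.2 and 2.3 present the algorithm and the safe rule. Section 3 gives the lower bound, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 | FAST UPDATING AND SAFE SCREENING FOR PENALIZED PSH MODELS

### 2.1 | Preliminaries

Subject $j=1,\dots,n$ has observed time $y_j$ and is either censored or fails from cause 1 or cause 2. Let $t_1\le\dots\le t_f$ be the cause 1 failure times, with $f\ge1$, and let $j(i)$ be the subject who fails at $t_i$. Ties are handled by Breslow's convention. The feature matrix is $X=(x_{jk})\in\mathbb R^{n\times p}$. Its $k$th column has $m_k$ nonzero entries, which are stored as a list, and $m=\sum_km_k$. We impose two conditions.

**(C1)** $|x_{jk}|\le1$ for all $j$ and $k$.

**(C2)** The working cumulative censoring hazard of subject $j$ is $v_j^TB(t)$, where $v_j,B(t)\in\mathbb R^r$ and $r\ge1$. It is nondecreasing in $t$.

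We call $r$ the rank of the censoring model. The vectors $v_j$, $B(y_j)$ and $u_i=B(t_i)$ are part of the input. Kaplan-Meier weights have $v_j=1$ and $B=-\log\hat G$. A Cox model for censoring also has $r=1$, however many covariates enter its risk score $v_j$. Stratified Cox models and additive hazards models [20] give larger ranks.

The weight of subject $j$ at time $t_i$ is

$$
W_{ij}=\begin{cases}1,&y_j\ge t_i,\\ \exp[-v_j^T\{u_i-B(y_j)\}],&y_j<t_i\text{ and }j\text{ failed from cause 2},\\0,&\text{otherwise.}\end{cases}\tag{1}
$$

Write $\eta=X\beta$ and $S_i=\sum_jW_{ij}e^{\eta_j}$. The negative log pseudo-likelihood per event is

$$
L(\beta)=\frac1f\sum_{i=1}^f\{\log S_i-\eta_{j(i)}\}.\tag{2}
$$

Since $W_{i,j(i)}=1$, we have $L\ge0$. Without cause 2 failures, (2) is the Cox partial likelihood loss. Put $\pi_{ij}=W_{ij}e^{\eta_j}/S_i$. The score of feature $k$ is

$$
z_k(\beta)=-\frac{\partial L}{\partial\beta_k}=\frac1f\sum_ix_{j(i)k}-\sum_jx_{jk}\mu_j,\qquad \mu_j=\frac1f\sum_i\pi_{ij}.\tag{3}
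$$

The $\mu_j$ are nonnegative and sum to one. The penalized estimator is a minimizer $\beta^*$ of

$$
P(\beta)=L(\beta)+\sum_k\lambda_k|\beta_k|,\qquad\lambda_k>0.\tag{4}
$$

Equal $\lambda_k$ give the Lasso, and data-dependent $\lambda_k$ give the adaptive Lasso.

Algorithmic costs count arithmetic operations, comparisons and exponentials. Appendix A.6 shows that finite precision is sufficient.

### 2.2 | Updating the likelihood and the score

For $n\ge3$, $R\ge1$ and $0<\varepsilon\le1/(r+2)$, define

$$
\ell=R+\log(n/\varepsilon),\qquad
\tau=\min\left\{\ell^{2r+8},\ \ell^6\exp\left(3\sqrt{\log(r+2)\log(1/\varepsilon)}\right)\right\}.\tag{5}
$$

**Theorem 1** (Sublinear updates). *Assume (C1) and (C2), and suppose that every coefficient vector considered satisfies $\max_j|\eta_j|\le R$. There is a deterministic data structure, built in $O(m+p+n\tau)$ operations, that supports the following in any order and any number of times:*

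*(a) changing $\beta_k$, in $O((m_k+1)\tau)$ operations;*

*(b) returning $z_k(\beta)$ with error at most $\varepsilon$, in $O((m_k+1)\tau)$ operations;*

*(c) returning $L(\beta)$ with error at most $\varepsilon$, in $O(\tau)$ operations.*

*All $p$ scores can be returned together in $O(m+p+n\tau)$ operations. The implied constants are absolute.*

The theorem needs no lower bound on the censoring probabilities and no distributional assumption. Its proof, in Appendix A, rests on three observations.

First, a log weight is monotone in time. Before it becomes negligible, it can fall by more than $\delta$ on only $O(\ell/\delta)$ disjoint stretches, whatever the rank. On a stretch where it falls by less, an expansion of degree $d$ has error about $\delta^{d+1}$ and about $r^d$ coefficients. Balancing $1/\delta$ against $r^d$ produces the square root in (5).

Second, $1/S$ and $\log S$ are well approximated by short combinations of exponentials $e^{-sS}$. An additive change to many risk sums then becomes a multiplicative factor, which can be left at a node of a tree without visiting its leaves.

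Third, all these factors can be placed in one finite-dimensional algebra, where they combine exactly. Approximation errors therefore do not accumulate over the tree or over successive updates.

**Corollary 1** (Coordinate minimization). *In the setting of Theorem 1, let $J$ be a closed interval of values of $\beta_k$, of length at most $2R$, on which $\max_j|\eta_j|\le R$. Then $P$ can be minimized over $\beta_k\in J$, to within $6R\varepsilon$ in value, in $O((m_k+1)\ell\tau)$ operations. A sweep through all coordinates costs $O((m+p)\ell\tau)$.*

For sparse data this replaces the $O(np)$ cost of a sweep with Kaplan-Meier weights, and the $O(n^2p)$ cost of a sweep by direct summation.

*Remark 1.* An unconstrained additive hazards fit need not be monotone. If $\|v_j\|_\infty\le1$ and $B$ has total variation $V_0$ in the $\ell_1$ norm, Theorem 1 holds without monotonicity, with $\ell+V_0$ in place of $\ell$.

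*Remark 2.* For $r=1$, a simpler procedure evaluates $L$ and all scores at a single $\beta$ in $O(m+p+n\ell^3)$ operations.

Both remarks are justified in Appendix A.5.

### 2.3 | A safe rule for the Lasso and adaptive Lasso

Fix any $\beta$, and let $\hat L$ and $\hat z_k$ be within $\varepsilon$ of $L(\beta)$ and $z_k(\beta)$. Define

$$
\theta=\min\left\{1,\min_k\frac{\lambda_k}{|\hat z_k|+\varepsilon}\right\},\qquad
\Gamma=(1-\theta)(\hat L+\varepsilon)+\sum_k\{(\lambda_k+\varepsilon)|\beta_k|-\theta\hat z_k\beta_k\}.
$$

**Theorem 2** (Safe rule). *Under (C1), every minimizer of (4), with the exact weights (1), vanishes on*

$$
\mathcal Z=\left\{k:\ \theta(|\hat z_k|+\varepsilon)+\sqrt{2\Gamma}<\lambda_k\right\}.\tag{6}
$$

*If $\beta$ tends to a minimizer $\beta^*$ and $\varepsilon\to0$, then $\mathcal Z$ eventually contains every $k$ with $|z_k(\beta^*)|<\lambda_k$.*

The proof is in Appendix B. Under the conditions of Theorem 1, the whole rule costs $O(m+p+n\tau)$ operations. Unlike the static rule in [2], it uses the censoring weights and improves as the solver proceeds.

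## 3 | LIMITS OF FAST COMPUTATION

### 3.1 | The hardness assumption

The dependence on $r$ and $\varepsilon$ in (5) is not polynomial in $r$ and $\log(1/\varepsilon)$. We show that it cannot be made so, under a standard assumption. Running times in this section refer to bounded-error randomized algorithms on a word RAM.

**Orthogonal vectors hypothesis (OVH).** For each $\gamma>0$ there is $c\ge1$ such that no algorithm decides in time $O(N^{2-\gamma})$ whether two lists of $N$ vectors in $\{0,1\}^{\lceil c\log_2N\rceil}$ contain an orthogonal pair, one vector from each list.

The strong exponential time hypothesis implies OVH [21,22].

### 3.2 | The threshold

**Theorem 3** (Quadratic lower bound). *Assume OVH. For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $r=r_n$ be an integer sequence computable in time $O(n)$, and let $\varepsilon=\varepsilon_n$. Suppose that, for all large $n$,*

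$$
\log^2n\le r\le n^{o(1)},\qquad \log r\,\log(1/\varepsilon)\ge C\log^2n.
$$

*Then none of the following can be done in time $O(n^{2-\gamma})$ on all inputs that satisfy (C1) and (C2) with $p=1$:*

*(a) computing $z_1(0)$ to within $\varepsilon$;*

*(b) screening the feature, so that it is kept if $\beta_1^*\ne0$ and discarded if $|z_1(\beta^*)|\le\lambda_1-\varepsilon$;*

*(c) computing a Lasso solution to within $\varepsilon$.*

*This holds even if the feature takes values in $\{-1,0,1\}$, censoring follows an additive hazards model in categorical covariates, all nonzero weights are at least $1/e$, and each input number has $(\log n)^{O(1)}$ bits.*

The proof is in Appendix C. Together, Theorems 1 and 3 give the following picture for one score, when $\log^2n\le r\le n^{o(1)}$, $\varepsilon\le1/(r+2)$, $R=n^{o(1)}$ and the input numbers have polylogarithmic length:

$$
\text{worst-case time}=\begin{cases}n^{1+o(1)},&\log r\log(1/\varepsilon)=o(\log^2n),\\ \text{at least }n^{2-o(1)}\text{ under OVH},&\log r\log(1/\varepsilon)=\omega(\log^2n).\end{cases}\tag{7}
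$$

In the second case, no data structure can have both $O(n^{2-\gamma})$ preprocessing and $O(n^{1-\gamma})$ query time per nonzero entry, since it would solve task (a). Taking $r$ and $\log(1/\varepsilon)$ of order $\log^2n$ also rules out a running time of $n^{2-\gamma}\{r\log(1/\varepsilon)\}^{O(1)}$.

## 4 | DISCUSSION

For sparse features and moderate linear predictors, the coupling of risk sets does not force a scan of the sample after each coefficient change. Covariate-dependent censoring does not force quadratic cost either. Inverse-polynomial accuracy is available in almost linear time for every monotone censoring model of rank $n^{o(1)}$, and screening remains exactly safe.

The results are worst-case bounds, and we report no numerical experiments. The powers of $\ell$ in (5) are large and have not been optimized. We expect the procedure of Remark 2 to be the easiest to put into practice. Theorem 1 bounds the cost of each step of a solver, not the number of steps, and it excludes the cost of fitting the censoring model. With Kaplan-Meier weights it offers no gain for dense features or for a single full gradient, where the scan is already linear.

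The lower bound treats the censoring model as an input. It leaves open whether weights fitted by a particular estimator are easier. The exact exponent when $\log r\log(1/\varepsilon)$ is of order $\log^2n$ is also open.

## APPENDIX A. PROOFS OF THEOREM 1 AND COROLLARY 1

Fix an integer $1\le d\le\ell$, to be chosen in A.4. Let $\varepsilon_0=\varepsilon/(C_0\ell)$, where $C_0$ is a large absolute constant, and put

$$
V=2R+\log(n/\varepsilon_0)=O(\ell),\qquad\rho=2\varepsilon_0^{-1/(d+1)},\qquad\delta=\frac1{4\rho}.
$$

### A.1 Splitting the weights into blocks

Replace every weight smaller than $e^{-V}$ by zero. The amount removed from $S_i$ is at most $ne^{R-V}=\varepsilon_0e^{-R}$. The amount retained is at least $e^{\eta_{j(i)}}\ge e^{-R}$. Hence $\log S_i$ changes by at most $\varepsilon_0$, and the probability vector $\pi_i$ changes by at most $2\varepsilon_0$ in $\ell_1$ norm. So $L$ changes by at most $\varepsilon_0$ and each score by at most $2\varepsilon_0$. In the rest of the proof of Theorem 1, $W$, $S$ and $\mu$ refer to the truncated weights. Note that $e^{-R}\le S_i\le ne^R$.

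The indices $i$ with $W_{ij}>0$ form at most two disjoint intervals, corresponding to the first two lines of (1). We call them the *episodes* of $j$. Their endpoints can be found by binary search. On an episode,

$$
W_{ij}=e^{-A_i},\qquad A_i=v^Tu_i+\text{constant},
$$

where $v=0$ for the first episode and $v=v_j$ for the second. The sequence $A_i$ is nondecreasing with values in $[0,V]$.

Build a balanced binary tree on $\{1,\dots,f\}$, and identify each node $\nu$ with its interval $[a(\nu),b(\nu)]$. Call $\nu$ *admissible* for an episode if it lies inside the episode and $A_{b(\nu)}-A_{a(\nu)}\le\delta$. Every leaf in the episode is admissible, and so are the children of an admissible node. The maximal admissible nodes therefore partition the episode. We call them the *blocks* of $j$.

The blocks are found by descending from the root, and splitting each node that meets the episode but is not admissible. At a given depth, at most two such nodes extend outside the episode. The others are disjoint and each carries an increment greater than $\delta$, so there are at most $V/\delta$ of them. Thus the set $\mathcal T_j$ of blocks of $j$ and their ancestors satisfies

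$$
|\mathcal T_j|=O\{(1+V/\delta)\log n\}.\tag{A1}
$$

It can be found with $O(r)$ operations per node, and it does not depend on $\beta$.

For $i$ in a block $\nu$ of $j$, put $\alpha_{ij}=v^T(u_i-u_{a(\nu)})$, so that $|\alpha_{ij}|\le\delta$. For complex $\zeta$, define

$$
W_{ij}(\zeta)=W_{a(\nu),j}\,e^{-\zeta\alpha_{ij}},\qquad S_i(\zeta)=\sum_jW_{ij}(\zeta)e^{\eta_j},
$$

with $W_{ij}(\zeta)=0$ if $W_{ij}=0$. These entire functions equal $W_{ij}$ and $S_i$ at $\zeta=1$. If $|\zeta|\le\rho$, then $|(1-\zeta)\alpha_{ij}|\le(1+\rho)\delta\le3/8$. Since $e^{3/8}-1<1/2$,

$$
|W_{ij}(\zeta)-W_{ij}|\le\tfrac12W_{ij},\qquad\operatorname{Re}S_i(\zeta)\ge\tfrac12S_i\qquad(|\zeta|\le\rho).\tag{A2}
$$

For an entire function $g$, let $[g]_d$ be the sum of its Taylor coefficients at zero of orders $0,\dots,d$. Cauchy's estimates and $\rho\ge2$ give

$$
|g(1)-[g]_d|\le2\rho^{-(d+1)}\max_{|\zeta|=\rho}|g(\zeta)|\le\varepsilon_0\max_{|\zeta|=\rho}|g(\zeta)|.\tag{A3}
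$$

### A.2 The quantities to be maintained

The following lemma is of a known type [13]. We include a proof.

**Lemma A1.** *Let $M\ge1$, $0<\varepsilon_0<1$ and $h=1/\log(3/\varepsilon_0)$. Let $s_q=e^{qh}$, where $q$ runs over the integers with $\varepsilon_0/(6M)\le s_q\le6M/\varepsilon_0$. Then*

$$
\left|\sum_qhs_qe^{-s_qx}-\frac1x\right|\le\frac{\varepsilon_0}x\qquad(1/M\le x\le M).\tag{A4}
$$

*Proof.* The Fourier transform of $\phi(t)=\exp(t-e^t)$ at $\omega$ is the gamma function at $1-\mathrm i\omega$. It equals 1 at $\omega=0$. Its squared modulus is $\pi\omega/\sinh(\pi\omega)$, so its modulus is at most $e^{-|\omega|}$ for $|\omega|\ge2\pi$. As $h\le1$, Poisson summation gives

$$
\left|h\sum_{q\in\mathbb Z}\phi(qh+\log x)-1\right|\le2\sum_{l\ge1}e^{-2\pi l/h}\le\varepsilon_0/3.
$$

The terms of this series are $hye^{-y}$ with $y=e^{qh}x$, and $ye^{-y}\le\min(y,1/y)$. An omitted term has $y<\varepsilon_0/6$ or $y>6/\varepsilon_0$. Each of the two tails is therefore at most $(\varepsilon_0/6)h/(1-e^{-h})\le\varepsilon_0/3$. Dividing by $x$ gives (A4). ∎

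Take $M=2ne^R$. Then $1$, $S_i$ and $S_i/2$ lie in $[1/M,M]$. The number $Q$ of indices $q$ satisfies $Q=O(\ell^2)$ and $hQ=O(\ell)$. Define

$$
\tilde\mu_j=\frac{e^{\eta_j}}f\sum_qhs_q\sum_i\left[W_{ij}(\zeta)e^{-s_qS_i(\zeta)}\right]_d,\tag{A5}
$$

$$
\tilde L=\frac1f\sum_qh\sum_i\left\{e^{-s_q}-\left[e^{-s_qS_i(\zeta)}\right]_d\right\}-\frac1f\sum_i\eta_{j(i)}.\tag{A6}
$$

By (A2) and (A3), the bracket in (A5) differs from $W_{ij}e^{-s_qS_i}$ by at most $\frac32\varepsilon_0W_{ij}e^{-s_qS_i/2}$. Apply (A4) at $x=S_i/2$ to these errors, and at $x=S_i$ to the main terms. This gives

$$
|\tilde\mu_j-\mu_j|\le\{3\varepsilon_0(1+\varepsilon_0)+\varepsilon_0\}\mu_j\le6\varepsilon_0\mu_j.
$$

Since $\sum_j\mu_j=1$, using $\tilde\mu_j$ in (3) changes a score by at most $6\varepsilon_0$.

Integrating (A4) from $1$ to $S_i$ gives

$$
\left|\sum_qh(e^{-s_q}-e^{-s_qS_i})-\log S_i\right|\le\varepsilon_0|\log S_i|.
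$$

By (A2) and (A3), the bracket in (A6) is within $\varepsilon_0$ of $e^{-s_qS_i}$. Thus $|\tilde L-L|\le\varepsilon_0(R+\log n+hQ)$.

Including truncation, all errors are $O\{\varepsilon_0(R+\log(n/\varepsilon_0))\}$, which is at most $\varepsilon$ for large $C_0$. It remains to maintain (A5) and (A6) exactly.

### A.3 The data structure

Let $\mathcal A$ be the algebra of real polynomials in $\zeta,\xi_1,\dots,\xi_r$, with all monomials of total degree greater than $d$ set to zero. Its dimension is

$$
D=\binom{r+d+1}{d}.
$$

After the products of monomials have been tabulated once, a multiplication in $\mathcal A$ costs $O(D^2)$. For an element $g$ with constant term $g_0$, define

$$
\exp g=e^{g_0}\sum_{l=0}^d\frac{(g-g_0)^l}{l!}.
$$

This costs $O(dD^2)$. Because $(g-g_0)^{d+1}=0$, it satisfies $\exp(g+g')=\exp g\exp g'$.

The substitution $\xi\mapsto\zeta u_i$ preserves degrees. It therefore defines an algebra homomorphism

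$$
\sigma_i:\mathcal A\to\mathbb R[\zeta]/(\zeta^{d+1}),
$$

which commutes with $\exp$. Let $\operatorname{ev}_i(g)=[\sigma_ig]_d$. This linear functional evaluates the polynomial $g$ at $(\zeta,\xi)=(1,u_i)$.

For a block $\nu$ of subject $j$, with episode vector $v$, set

$$
g_{j\nu}=W_{a(\nu),j}\exp\{-v^T\xi+\zeta\,v^Tu_{a(\nu)}\}\in\mathcal A.
$$

For $i\in\nu$, the image $\sigma_ig_{j\nu}$ is the degree $d$ Taylor polynomial of $W_{ij}(\zeta)$. At each node we store

$$
T_\nu=\sum_{j:\ \nu\text{ is a block of }j}e^{\eta_j}g_{j\nu},\qquad E_{\nu q}=\exp(-s_qT_\nu).
$$

Every $j$ with $W_{ij}>0$ has exactly one block containing $i$. Hence $\sigma_i(\sum_{\nu\ni i}T_\nu)$ is the Taylor polynomial of $S_i(\zeta)$, and

$$
\sigma_i\Big(\prod_{\nu\ni i}E_{\nu q}\Big)\equiv e^{-s_qS_i(\zeta)}\pmod{\zeta^{d+1}}.\tag{A7}
$$

For each $\nu$ and $q$ we also store the linear functional

$$
\Phi_{\nu q}(g)=\sum_{i\in\nu}\operatorname{ev}_i\Big(g\prod_{\nu':\ i\in\nu'\subseteq\nu}E_{\nu'q}\Big),
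$$

through its values on the $D$ monomials. At a leaf $\{i\}$, we have $\Phi_{\nu q}(g)=\operatorname{ev}_i(gE_{\nu q})$. At a node with children $\nu_1$ and $\nu_2$,

$$
\Phi_{\nu q}(g)=\Phi_{\nu_1q}(gE_{\nu q})+\Phi_{\nu_2q}(gE_{\nu q}).\tag{A8}
$$

Either formula gives all $D$ stored values in $O(D^2)$ operations.

*Changing $\eta_j$.* Only the $T_\nu$ at blocks of $j$ change, each in one summand. We recompute their $E_{\nu q}$, and then recompute $\Phi_{\nu q}$ on $\mathcal T_j$ from the bottom up. No other node has a block of $j$ in its subtree, so no other functional changes. We also update the scalar $\sum_i\eta_{j(i)}$.

*Returning $\tilde L$.* By (A7), $\sum_i[e^{-s_qS_i(\zeta)}]_d=\Phi_{\mathrm{root},q}(1)$. Thus (A6) takes $O(Q)$ operations.

*Returning $\tilde\mu_j$.* Again by (A7), for each block $\nu$ of $j$,

$$
\sum_{i\in\nu}\left[W_{ij}(\zeta)e^{-s_qS_i(\zeta)}\right]_d=\Phi_{\nu q}\Big(g_{j\nu}\prod_{\nu'\supsetneq\nu}E_{\nu'q}\Big).
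$$

One descent through $\mathcal T_j$ produces all the products over ancestors. Summing over blocks and over $q$ gives (A5).

### A.4 Operation count

Since $d\ge1$, we have $r\le D$ and $1/\delta=O(\ell^{1/2}\varepsilon^{-1/(d+1)})$. By (A1), changing one $\eta_j$ or returning one $\tilde\mu_j$ costs

$$
O(|\mathcal T_j|\,Q\,dD^2)=O(\ell^6D^2\varepsilon^{-1/(d+1)}).\tag{A9}
$$

There are two useful choices of $d$.

- Take $d=\lceil\log(1/\varepsilon)\rceil$. Then $\varepsilon^{-1/(d+1)}\le e$ and $D\le(d+1)^{r+1}\le\ell^{r+1}$, so (A9) is $O(\ell^{2r+8})$.
- Take $d=\lfloor\sqrt{\log(1/\varepsilon)/\log(r+2)}\rfloor$, which is at least 1. Since $D\le(r+2)^d$, both $D$ and $\varepsilon^{-1/(d+1)}$ are at most $\exp\sqrt{\log(r+2)\log(1/\varepsilon)}$.

With the better choice, (A9) is $O(\tau)$.

A change of $\beta_k$ alters $m_k$ of the $\eta_j$, and $z_k$ involves $m_k$ of the $\tilde\mu_j$. This proves (a) to (c). To initialize, compute $X\beta$ and the first term of (3), insert all subjects, and evaluate (A8) throughout the tree. This costs $O(m+p+n\tau)$. Computing all $\tilde\mu_j$ and then $X^T\tilde\mu$ has the same cost. Theorem 1 is proved. ∎

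### A.5 Corollary 1 and the remarks

*Proof of Corollary 1.* Let $\psi$ be $P$ as a function of $\beta_k$, and let $b^*$ minimize it on $J$. We have $|z_k|\le2$. If $\lambda_k>2$, then $b^*$ is the point of $J$ nearest zero. Otherwise $\psi$ is 4-Lipschitz, and we use bisection.

At a midpoint $b$, the number $g=-\hat z_k+\lambda_k\operatorname{sign}(b)$ is within $\varepsilon$ of a subgradient of $\psi$. Keep the left half if $g\ge0$ and the right half otherwise. If $b^*$ is discarded at this step, then $g(b^*-b)\ge0$, and convexity gives $\psi(b)\le\psi(b^*)+2R\varepsilon$. If $b^*$ is never discarded, then after $O(\ell)$ steps a midpoint is within $\varepsilon$ of it, and so within $4\varepsilon$ in value. Selecting the midpoint with the smallest estimated value loses at most a further $2\varepsilon$. ∎

*Remark 1.* Omit the truncation, and call a node inside an episode admissible if the $\ell_1$ variation of $u_i$ across it is at most $\delta$. Then $|\alpha_{ij}|\le\delta$ still holds, and (A1) holds with $V_0$ in place of $V$. Take $M=2ne^{R+V_0}$. The rest is unchanged.

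*Remark 2.* Take $d=\lceil\log(1/\varepsilon_0)\rceil$, so that each subject has $O(\ell^2)$ blocks. By (A2) and (A3), $[W_{ij}(\zeta)]_d$ has relative error at most $3\varepsilon_0/2$. On a block it is a polynomial of degree $d$ in the scalar $u_i-u_{a(\nu)}$. Add these polynomials at each node, with multipliers $e^{\eta_j}$, and evaluate them along each root-to-leaf path. This gives every $S_i$. The transposed computation, with multipliers $1/S_i$, gives every $\mu_j$. Both have relative error $O(\varepsilon_0)$ and cost $O(n\ell^3)$.

### A.6 Finite precision

Suppose that the inputs are fixed-point numbers with $b$ bits. Round $V$ up and $\delta$ down to powers of two, so that the blocks are determined exactly. Give $\mathcal A$ the sum of absolute coefficients as its norm, which is submultiplicative.

The constant term of $T_\nu$ is nonnegative, the exponential series stops at order $d\le\ell$, and paths have length $O(\log n)$. Consequently, every quantity in A.3 is at most $\exp\{(\ell+b)^{O(1)}\}$ in size. Each output is obtained through $\ell^{O(1)}$ layers of sums, products and scalar exponentials. Each layer magnifies a small absolute error by at most a factor of the same form.

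Errors do not build up across updates, provided that the rounded summand added to $T_\nu$ is the one later subtracted. Fixed-point arithmetic with $(\ell+b)^{O(1)}$ bits is therefore sufficient. This justifies the first line of (7) on a word RAM.

## APPENDIX B. PROOF OF THEOREM 2

Let $U$ be an $f\times n$ matrix whose rows are probability vectors, with $U_{ij}=0$ whenever $W_{ij}=0$. Define

$$
H(U)=\frac1f\sum_{i,j}U_{ij}\log\frac{U_{ij}}{W_{ij}},\qquad Z_k(U)=\frac1f\sum_i\Big\{x_{j(i)k}-\sum_jU_{ij}x_{jk}\Big\}.
$$

Expanding the Kullback-Leibler divergence shows that, for every $b\in\mathbb R^p$,

$$
L(b)=\frac1f\sum_i\mathrm{KL}\{U_i\,\|\,\pi_i(b)\}-H(U)-Z(U)^Tb.\tag{B1}
$$

Taking $U=\pi(\beta)$ and $b=\beta$ gives $-H\{\pi(\beta)\}=L(\beta)+z(\beta)^T\beta$.

Let row $i$ of $U^0$ be the point mass at $j(i)$. Then $H(U^0)=0$ and $Z(U^0)=0$. Set $U=\theta\pi(\beta)+(1-\theta)U^0$. We have $Z(U)=\theta z(\beta)$, so $|Z_k(U)|\le\lambda_k$ for all $k$. By convexity of $H$,

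$$
-H(U)\ge\theta\{L(\beta)+z(\beta)^T\beta\}.
$$

Apply (B1) at a minimizer $b=\beta^*$. Using $Z(U)^T\beta^*\le\sum_k\lambda_k|\beta^*_k|$ and $P(\beta^*)\le P(\beta)$, we obtain

$$
\frac1f\sum_i\mathrm{KL}\{U_i\,\|\,\pi_i(\beta^*)\}\le P(\beta)-\theta\{L(\beta)+z(\beta)^T\beta\}\le\Gamma.
$$

By (C1), Pinsker's inequality and Jensen's inequality,

$$
|z_k(\beta^*)-\theta z_k(\beta)|\le\frac1f\sum_i\|U_i-\pi_i(\beta^*)\|_1\le\sqrt{2\Gamma}.
$$

For $k\in\mathcal Z$ this gives $|z_k(\beta^*)|<\lambda_k$, and the optimality conditions force $\beta_k^*=0$.

At a minimizer, $|z_k(\beta^*)|\le\lambda_k$ and $z_k(\beta^*)\beta^*_k=\lambda_k|\beta^*_k|$. Hence $\theta\to1$ and $\Gamma\to0$ as $\beta\to\beta^*$ and $\varepsilon\to0$. The last assertion follows. ∎

## APPENDIX C. PROOF OF THEOREM 3

Let $c$ be the constant that OVH provides for the exponent $2-\gamma^2/2$, and take $C=60c$. Consider lists $a_1,\dots,a_N$ and $b_1,\dots,b_N$ in $\{0,1\}^{\lceil c\log_2N\rceil}$, with $N$ large.

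**Parameters.** Put $n=\lceil N^{1+\gamma/2}\rceil$ and $w=\lfloor\frac14\log_2r\rfloor$. Cut each vector into $K$ pieces of $w$ bits, padding the last with zeros. For large $N$,

$$
K\le\frac{11c\log n}{\log r},\qquad K(2^w+1)\le r,\qquad N(2^K+1)\le n.\tag{C1$'$}
$$

The first bound uses $w\ge\frac15\log_2r$ and $r\le n$. The second uses $K=O(\log n)$ and $\log n\le\sqrt r$. The third holds because $r\to\infty$, so that $2^K=n^{o(1)}$.

For a string $s\in\{0,1\}^w$, let $O_l(i,s)$ be 1 if $s$ is orthogonal to the $l$th piece of $a_i$, and 0 otherwise. Writing $b_j^{(l)}$ for the $l$th piece of $b_j$, we have

$$
a_i^Tb_j=0\iff\prod_{l=1}^KO_l(i,b_j^{(l)})=1.
$$

Let $\kappa$ be the largest power of two not exceeding $1/\{K(N+1)\}$. Then $\kappa\ge2/n^2$.

**The censoring model.** There are $K$ categorical covariates, each with levels $\{0,1\}^w\cup\{*\}$. The vector $v$ lists their indicators and is padded with zeros to length $r$. The corresponding components of $B$ are step functions that vanish before time 1 and satisfy

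$$
B_{l,s}(i)=\kappa\{i+O_l(i,s)\},\qquad B_{l,*}(i)=\kappa i,\qquad i=1,\dots,N.
$$

Each component is nondecreasing, because $O_l$ changes by at most one in a step. Every cumulative hazard is at most $\kappa K(N+1)\le1$. Thus (C2) holds and all nonzero weights are at least $1/e$.

**The subjects.** There are three groups.

- For each $i\le N$, one subject fails from cause 1 at time $i$ and has feature value 0.
- For each $j\le N$ and each $I\subseteq\{1,\dots,K\}$, one subject fails from cause 2 at time $1/2$ and has feature value $(-1)^{|I|+1}$. Its $l$th categorical covariate is $b_j^{(l)}$ if $l\in I$, and $*$ otherwise.
- The remaining subjects, which bring the total to $n$, are censored at time $1/4$ and have feature value 0.

Subjects in the first and third groups have all categorical covariates equal to $*$. The instance can be written down in time $n^{1+o(1)}$.

**The score.** At time $i$, subject $(j,I)$ has weight

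$$
W_{i,(j,I)}=e^{-\kappa Ki}\prod_{l\in I}\exp\{-\kappa O_l(i,b_j^{(l)})\}.
$$

Summing over $I$ with signs gives

$$
\sum_I(-1)^{|I|}W_{i,(j,I)}=e^{-\kappa Ki}\prod_{l=1}^K\left[1-\exp\{-\kappa O_l(i,b_j^{(l)})\}\right]
=e^{-\kappa Ki}(1-e^{-\kappa})^K\,\mathbf 1\{a_i^Tb_j=0\}.
$$

Therefore, by (3),

$$
z_1(0)=\frac{(1-e^{-\kappa})^K}N\sum_{i=1}^N\frac{e^{-\kappa Ki}}{S_i}\,\#\{j:a_i^Tb_j=0\}.
$$

If there is no orthogonal pair, then $z_1(0)=0$. Otherwise, since $S_i\le n$ at $\beta=0$,

$$
z_1(0)\ge\frac{(\kappa/2)^K}{eNn}\ge n^{-5K}\ge\Delta,\qquad\text{where }\Delta=2^{-\lceil5K\log_2n\rceil}.
$$

The bound on $K$ gives $\Delta\ge\frac12\exp(-55c\log^2n/\log r)$. By assumption, $\varepsilon\le\exp(-60c\log^2n/\log r)$. Hence $\varepsilon\le\Delta/8$ for large $n$.

**Conclusion.** An algorithm for task (a) distinguishes the two cases directly. For tasks (b) and (c), set $\lambda_1=\Delta/2$.

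If there is no orthogonal pair, zero minimizes $L$, so it is the unique Lasso solution. Also $|z_1(\beta^*)|=0\le\lambda_1-\varepsilon$, so the feature must be discarded.

Suppose there is an orthogonal pair. The second derivative of $L$ is an average of variances of a variable in $[-1,1]$, so $z_1$ is 1-Lipschitz. Every minimizer satisfies $|z_1(\beta^*)|\le\Delta/2$, and hence $|\beta_1^*|\ge\Delta/2\ge4\varepsilon$. The feature must be kept. An estimate with error at most $\varepsilon$ exceeds $\Delta/4$ in absolute value in this case, and does not in the other.

Each of the three tasks therefore decides whether an orthogonal pair exists. An $O(n^{2-\gamma})$ algorithm would do so in total time

$$
O\big(N^{(1+\gamma/2)(2-\gamma)}\big)+N^{1+\gamma/2+o(1)}=O(N^{2-\gamma^2/2}),
$$

which contradicts OVH. ∎
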